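# Inverse freezing in three state spin glasses, from finite $p$ to the random energy limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mean field spin-1 glasses with a crystal field, in zero magnetic field, for an arbitrary mixture of Gaussian $p$-spin interactions with $p\ge2$. We prove that, for an interval of crystal fields, a paramagnet turns into a spin glass on heating, through a first order transition. The only possible exceptions are mixtures whose Ising version has zero entropy at a positive temperature, like the random energy model. In particular inverse freezing occurs for every finite $p$, although it is absent at $p=\infty$. The transition line departs from its zero temperature value by an amount of order $T^3$. For a covariance $\xi$, the models $\xi(x^n)$ approach the random energy limit, and we find the exact condition on $\xi$ under which all of them have an inverse transition. We also construct a mixture which, at one fixed crystal field, freezes and melts infinitely many times as it is cooled.

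## I. INTRODUCTION

Derrida's random energy model (REM) is the $p\to\infty$ limit of the Ising $p$-spin glass [1]. Its entropy vanishes at a positive temperature, below which the system is completely frozen.

Spin-1 glasses with a crystal field go back to Ghatak and Sherrington [2]. For pair interactions the replica solution shows inverse freezing: a paramagnet becomes a glass when it is heated [3]. Extra degeneracy of the non-zero spins favours this effect [4], and produces it also in a spherical model with $p>2$ [5]. The $p\to\infty$ limit of the spin-1 model, solved by Mottishaw, shows no re-entrance [6,7].

Sumedha and Marsili [8] introduced another three state REM, the CREM, in which the variance of the energy is proportional to the number of non-zero spins. They found a crossover but no re-entrance, and asked which conditions would produce a true inverse transition.

On the rigorous side, the free energy of spin-1 models is given by a Parisi formula [9,10]. Albanese, Barra and Cirillo recovered the replica symmetric and one step expressions by interpolation [11]. Pei proved a different kind of re-entrance, that of a ferromagnetic boundary [12].

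Here we treat all mixtures of $p$-spin interactions, with no decay assumption beyond a finite variance. We obtain four results, all in zero magnetic field.

1. If the dense ground state at coexistence must contain zero spins, there is a first order inverse transition. Its line satisfies $\Delta_c(T)-\Delta_c(0)\asymp T^3$ (Theorem 1).
2. This hypothesis holds unless the corresponding Ising model is completely frozen up to an explicit positive temperature. It holds for every finite $p$ (Theorem 2). The CREM is itself a limit of models with a true inverse transition.
3. Along the sequence of covariances $\xi(x^n)$, the inverse transition either survives for all $n$ or disappears for all large $n$. A logarithmic condition on $\xi$ near $1$ decides between the two (Theorem 3).
4. A single model can be re-entrant infinitely often (Theorem 4).

The mechanism is a comparison of entropies. The nearly empty paramagnet has an exponentially small entropy. We prove that a glass with zero spins has entropy of order $T^2$, which is larger at low temperature however small its coefficient may be. For the Ising pair model a $T^2$ law was predicted in [13], and related rigorous work on the order parameter is in [14,15]. With three states the soft spins sit at a non-zero threshold field, about which there is no reflection symmetry. Dealing with this is the main technical step.

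Section II defines the model, and Sec. III determines the order of the entropy at fixed density. The four theorems are proved in Secs. IV to VII. Section VIII describes what remains open.

## II. MODEL

Let $s\in\{0,\pm1\}^N$, $Q=\sum_i s_i^2$, $q=Q/N$ and $R(s,s')=s\cdot s'/N$. The energy is $-H(s)+\Delta Q$, where $H$ is a centred Gaussian field with

$$\mathbb E H(s)H(s')=N\xi(R(s,s')),\qquad \xi(x)=\sum_{p\ge2}w_px^p. \tag{1}$$

We assume only $w_p\ge0$ and $0<\xi(1)<\infty$. The Ghatak–Sherrington model is $\xi=x^2/2$.

Let $\langle\cdot\rangle$ be the Gibbs average at temperature $T=1/\beta$, and $R_{12}$ the overlap of two replicas. The order parameter is $O_N=\mathbb E\langle\xi(R_{12})\rangle\ge0$. The system is a *paramagnet* if $O_N\to0$ and a *spin glass* if $\liminf O_N>0$. It has an *inverse transition* if, for some $\Delta$, it is a paramagnet at one temperature and a spin glass at a higher one. Gaussian integration by parts gives

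$$N^{-1}\mathbb E\langle H\rangle=\beta\big(\mathbb E\langle\xi(q)\rangle-O_N\big). \tag{2}$$

At fixed density, minus the free energy and minus the ground state energy are

$$f(T,q)=\lim_{N\to\infty}\frac TN\,\mathbb E\ln\sum_{s:\,Q=\lfloor qN\rfloor}e^{\beta H(s)},\qquad \mathcal E(q)=f(0,q). \tag{3}$$

We often use the following elementary fact.

**(P)** Adding an independent centred Gaussian field, of variance at most $\eta N$ at density $q$, raises $f(T,q)$ by an amount between $0$ and $\sqrt{2\eta\ln3}$.

For polynomial $\xi$ the limit (3) exists (Sec. III A). It is uniform in $q$ and continuous, because $H$ is $O(\sqrt N)$-Lipschitz on $[-1,1]^N$. By (P) the same holds for every $\xi$.

Minus the full free energy is $F(T,\Delta)=\max_q[f(T,q)-\Delta q]$. We call the maximisers *equilibrium densities*. By Gaussian concentration, the Gibbs measure concentrates near them.

Put $b(q)=-q\ln q-(1-q)\ln(1-q)$ and $\Sigma(q)=b(q)+q\ln2$. The annealed value of $f$ is $a(T,q)=T\Sigma(q)+\xi(q)/2T$. The function $f$ is convex in $T$, with slopes in $[0,\Sigma(q)]$, and Jensen's inequality gives

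$$T\Sigma(q)\le f(T,q)\le a(T,q),\qquad \mathcal E(q)\le\sqrt{2\Sigma(q)\xi(q)}. \tag{4}$$

We also have

$$f(T,q)\le f(T,1)+Tb(q). \tag{5}$$

Indeed, by (P) we may take $\xi$ polynomial and drop the couplings with a repeated index. Then $H(s)$ is the average of $H$ over all ways of filling the zeros of $s$ with signs, and (5) follows from convexity of the exponential.

Since $\xi(q)\le\xi(1)q^2$, we have $\mathcal E(q)=o(q)$. The ground state becomes empty at the crystal field

$$\Delta_0=\max_{0<q\le1}\mathcal E(q)/q. \tag{6}$$

**Lemma 1.**
(a) If $2\xi(q)<qT^2$, then $f(T,q)=a(T,q)$.
(b) If $f=a$ at every equilibrium density, the system is a paramagnet.
(c) If $\xi(q)>T\sqrt{2\xi(1)\ln3}$ at every equilibrium density, it is a spin glass.

*Proof.* (a) For two independent uniform configurations with given $Q$, put $r=s\cdot s'/Q$. Then $\sqrt Q\,r$ is sub-Gaussian with parameter $1$, and $\xi(qr)\le\xi(q)r^2$. The partition function $Z$ at this density therefore satisfies

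$$\mathbb EZ^2/(\mathbb EZ)^2\le(1-2\beta^2\xi(q)/q)^{-1/2}.$$

The Paley–Zygmund inequality and concentration give the claim.

(b) Restricting to $|H/N-\beta\xi(q)|>\eta$ multiplies the expected Boltzmann weight by at most $2e^{-N\eta^2/2\xi(1)}$. Near the equilibrium densities $a-f$ is arbitrarily small, so these configurations have negligible Gibbs weight. Now use (2).

(c) This follows from (2) and $\mathbb E\max H\le N\sqrt{2\xi(1)\ln3}$. ∎

In particular the system is a paramagnet for $T>\sqrt{2\xi(1)}$. At these temperatures $\mathcal E(1)\ge f(T,1)-T\ln2=\xi(1)/2T$. Hence

$$\sqrt{\xi(1)/8}\le\mathcal E(1)\le\Delta_0\le\sqrt{2\xi(1)\ln3}. \tag{7}$$

## III. ENTROPY AT FIXED DENSITY

### A. The Parisi solution

In this subsection either $0<q<1$, or $q=1$ and $\sum2^pw_p<\infty$. A single spin $\sigma$ ranges over $\{0,\pm1\}$ in the first case and over $\{\pm1\}$ in the second.

Put $A=\xi'$. For a probability measure $\mu$ on $[0,q]$ let $\gamma(t)=\beta\mu([0,t])$, so that $d\gamma=\beta\,d\mu$. For $\lambda\in\mathbb R$ let $\Phi$ solve

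$$\Phi_t=-\tfrac12\xi''(\Phi_{xx}+\gamma\Phi_x^2),\qquad \Phi(q,x)=T\ln\sum_\sigma e^{\beta(\sigma x-\lambda\sigma^2)}.$$

The Parisi formula states that

$$f(T,q)=\min_{\mu,\lambda}\Big[\Phi(0,0)+\lambda q-\tfrac12\int_0^q t\,\gamma(t)\,dA(t)\Big]. \tag{8}$$

For $q=1$ see [16]. For $q<1$ and even polynomial $\xi$ it is Theorem 1 of [9]. Odd terms are covered by Corollary 1.3 of [10], which allows any Lipschitz function of $q$ in the energy and so determines $f$. There $\mu$ may live on a longer interval. This changes nothing, since the function $G$ below is then strictly decreasing beyond $q$. Non-polynomial $\xi$ follow by truncation, as $\xi''$ converges uniformly on $[0,q]$.

We use the standard stochastic calculus for this equation [17,18], which requires only a smooth terminal condition with bounded derivatives. Let $W$ be a Brownian motion run so that $\mathbb EW_t^2=A(t)$. The function $\Phi(t,\cdot)$ is even, convex and 1-Lipschitz. It equals a maximum over adapted controls $|z_u|\le1$:

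$$\Phi(t,x)=\max_z\mathbb E\Big[\Phi\Big(q,\,x+\int_t^q\gamma z\,dA+W_q-W_t\Big)-\tfrac12\int_t^q\gamma z^2dA\Big]. \tag{9}$$

The optimal path solves $dX=\gamma\Phi_x(t,X)\,dA+dW$. Unless stated otherwise, $X_0=0$.

Given the path, draw $\sigma$ with weights $e^{\beta(\sigma X_q-\lambda\sigma^2)}$. Given $X_t=x$, its mean is $M(t,x)=\Phi_x(t,x)$. Call its conditional variance $v(t,x)$, and define

$$V(t)=\mathbb Ev(t,X_t),\qquad \chi(t)=\mathbb E\Phi_{xx}(t,X_t).$$

Let $J(t)$ be the conditional Shannon entropy of $\sigma$ given $X_t$.

By Itô's formula $dM=\Phi_{xx}\,dW$, and $\Phi_{xx}(t,X_t)$ has drift $-\gamma\Phi_{xx}^2\,dA$. Integration by parts then gives

$$\Phi_{xx}(t,x)=\gamma(t)v(t,x)+\int_{(t,q]}\mathbb E[v(u,X_u)\mid X_t=x]\,d\gamma(u). \tag{10}$$

Consequently

$$\gamma v\le\Phi_{xx}\le\beta v,\qquad V'(t)=-\xi''(t)\,\mathbb E\Phi_{xx}(t,X_t)^2. \tag{11}$$

The Girsanov weight of $X$ is $\exp\int\gamma\,d\Phi(u,W_u)$. With $\varphi_A$ the centred Gaussian density of variance $A$, the density of $X_t$ is therefore

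$$\rho_t(x)=e^{\gamma(t)\Phi(t,x)}\,\varphi_{A(t)}(x)\,\mathbb E\Big[e^{-\int_{[0,t]}\Phi(u,W_u)d\gamma(u)}\,\Big|\,W_t=x\Big]. \tag{12}$$

By Prékopa's theorem, $\rho_te^{-\gamma(t)\Phi}$ is even and log-concave. For Ising spins this factorisation is used in [15]. An atom of $d\gamma$ at $t$ cancels in (12), so

$$|\partial_x\ln\rho_t(x)|\le2\gamma(t-)+|x|/A(t). \tag{13}$$

Now fix a minimiser in (8), and let $t_*=\max\operatorname{supp}\mu$. The first variation of $\Phi(0,0)$ is

$$\mathbb E\,\delta\Phi(q,X_q)+\tfrac12\int\mathbb EM^2\,\delta\gamma\,dA.$$

Varying $\lambda$ gives $\mathbb E\sigma^2=q$. Varying $\mu$ shows that every point of its support maximises

$$G(t)=\int_t^q\big(V(u)-(q-u)\big)\,dA(u).$$

Since $V(q)>0$, we have $t_*<q$. The first and second order conditions are

$$V(t)=q-t,\qquad \xi''(t)\,\mathbb E\Phi_{xx}(t,X_t)^2\le1\qquad(0<t\in\operatorname{supp}\mu). \tag{14}$$

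The first also holds at $t=0$, by symmetry.

As a function of $T$, $f$ is convex and is touched from above by the bracket in (8) at fixed $(\mu,\lambda)$. It is thus differentiable, and the first variation gives the entropy $S=\partial_Tf$:

$$S=J(q)+\tfrac12\beta^2G(t_*)=J(t_*)-\tfrac12\beta^2B(t_*),\qquad B(t)=\int_t^q(q-u)\,dA(u). \tag{15}$$

For the second equality, Itô's formula gives $J'=-\frac12\beta^2\xi''V$ on $[t_*,q]$, where $\gamma=\beta$. Since $G(t_*)\ge G(q)=0$, we obtain $J(q)\le S\le J(t_*)$.

Finally, inserting the optimal path in (9) and (8) gives $f=\mathbb E\sigma W_q+TJ(q)-\frac12\beta G(t_*)$. By (10),

$$\mathbb E\sigma W_q=\int\chi\,dA=\int\Big[A(u)V(u)+\int_u^qV\,dA\Big]d\gamma(u).$$

On the support of $\mu$ the bracket equals $\xi(q)-\xi(u)+G(t_*)$. Hence

$$\int(\xi(q)-\xi(u))\,d\gamma(u)=f-TS\le\mathcal E(q). \tag{16}$$

### B. The low temperature law

**Proposition.** For every $\xi$ and every compact $K\subset(0,1)$ there are $c,C,T_0>0$ such that

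$$cT^2\le S(T,q)\le CT^2\qquad(q\in K,\ 0<T\le T_0).$$

*Proof.* Constants depend only on $\xi$ and $K$, the sign $\asymp$ means equality up to such constants, and $T$ is small. By (16) and convexity of $\xi$,

$$\int(q-u)\,d\gamma(u)\le C,\qquad \int_0^q\gamma\,dA=\int(A(q)-A(u))\,d\gamma(u)\le C. \tag{17}$$

*Step 1: the threshold field.* Put $\theta(t)=\lambda-\frac12\int_t^q\gamma\,dA$. We claim that, for some constant $\delta\in(0,q/2)$,

$$|\theta(t)|\le C\ \text{ for all }t,\qquad \theta(t)\ge2\delta\ \text{ for }t\ge q-\delta. \tag{18}$$

Without noise and at $T=0$, the value of (9) would be $(|x|-\theta(t))_+$. Thus

$$0\le\Phi(t,x)-(|x|-\theta(t))_+\le\eta:=T\ln3+\sqrt{A(q)-A(t)}.$$

By convexity, $|M(t,x)|\ge1-\sqrt\eta$ for $|x|\ge\theta(t)_++\sqrt\eta$. The drift of $X$ has the sign of $X$, so $|X_t|$ stochastically dominates $|W_t|$. Since $\mathbb EM^2\le q$, for $t\ge q/2$ we get

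$$1-q\le C\big(\theta(t)_++\sqrt\eta\big).$$

This proves the second claim, and in particular $\lambda>0$. Next, $|X_q|\le C+|W_q|$ by (17), so $\mathbb E\sigma^2=q$ forces $\lambda\le C$. The first claim follows from (17).

*Step 2: comparison with two states.* Let $\tilde\Phi$ solve the same equation with the state $\sigma=-1$ omitted from the terminal condition. Define

$$\Psi(t,y)=\Phi(t,\theta(t)+y)-\frac y2,\qquad U(t,y)=\tilde\Phi(t,\theta(t)+y)-\frac y2.$$

Both solve $\Psi_t=-\frac12\xi''(\Psi_{yy}+\gamma\Psi_y^2-\gamma/4)$. As $U(q,y)=T\ln(2\cosh(\beta y/2))$, the function $U(t,\cdot)$ is convex and *even*. We claim that, for all $t$ and $y$,

$$0\le D(t,y):=\Psi-U\le C\big(T+q-t+y^2\mathbf 1_{|y|>\delta}\big). \tag{19}$$

At time $q$ we have $0\le\Phi-\tilde\Phi\le T+x_-$. Use the optimal control for $\Phi$ in formula (9) for $\tilde\Phi$. This gives

$$D(t,y)\le T+\mathbb E[(X_q)_-\mid X_t=\theta(t)+y].$$

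The expectation is at most $C+|y|$, which suffices if $t<q-\delta$ or $|y|>\delta$. Otherwise $X$ starts at or above $\delta$, and its drift is non-negative until it hits zero. By Doob's inequality it hits zero with probability at most $(A(q)-A(t))/\delta^2$. Given that it does, $\mathbb E|X_q|\le C$. This proves (19).

*Step 3: the density near the threshold.* Put $\nu(t)=\rho_t(\theta(t))$. We claim that

$$\rho_t(\theta(t)+y)\le C\nu(t)\,e^{\gamma(t)|y|/2}\qquad(t\ge q-\delta,\ y\ge-\theta(t)). \tag{20}$$

The process $X-\theta$ starts at $-\theta(0)$ and has drift $\gamma\Psi_y$. Formula (12) applies to it with $\Psi$ in place of $\Phi$, up to a factor $Z_t$ independent of $y$. The conditioned Brownian path is

$$\zeta_u+\alpha_uy-(1-\alpha_u)\theta(0),$$

where $\alpha_u=A(u)/A(t)$ and $\zeta$ is a bridge from $0$ to $0$. Since $\Psi$ is $\frac32$-Lipschitz, (17) and (18) show that dropping the last term changes the exponent by at most $C$. So

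$$\rho_t(\theta(t)+y)\asymp Z_t\,\varphi_{A(t)}(y+\theta(0))\,e^{\gamma(t)\Psi(t,y)}\,k_\Psi(y),$$

where

$$k_\Psi(y)=\mathbb E\exp\Big(-\int_{[0,t]}\Psi(u,\zeta_u+\alpha_uy)\,d\gamma(u)\Big).$$

The analogous function $k_U$ is even and log-concave. Hence $k_\Psi(y)\le k_U(y)\le k_U(0)$.

Let $\tilde{\mathbb E}$ refer to the bridge tilted by $\exp(-\int U(u,\zeta_u)\,d\gamma)$. This tilt is even and log-concave, so the Brascamp–Lieb inequality [19] gives $\tilde{\mathbb E}\zeta_u^2\le\mathbb E\zeta_u^2\le C(q-u)$. By Jensen's inequality, (19) and (17),

$$\ln\frac{k_U(0)}{k_\Psi(0)}\le\int_{[0,t]}\tilde{\mathbb E}D(u,\zeta_u)\,d\gamma(u)\le C\int(T+q-u)\,d\gamma(u)\le C.$$

Thus $k_\Psi(y)\le Ck_\Psi(0)$. The Gaussian factor is bounded above everywhere and bounded below at $y=0$. Finally $|\Psi_y|=|M-\frac12|\le\frac12$ for $y\ge-\theta(t)$. This proves (20).

*Step 4: the susceptibility.* We claim that there is a constant $m_0$ such that, whenever $m=\gamma(t)\ge m_0$,

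$$t\ge q-\delta,\qquad \chi(t)\asymp\nu(t),\qquad \mathbb E\Phi_{xx}(t,X_t)^2\ge c\,m\,\nu(t). \tag{21}$$

By (17), $q-t\le C/m$, which gives the first statement. As also $T\le1/m$, (19) gives $D(t,y)\le C/m$ for $|y|\le\delta$.

The two state version of (11) reads $U_{yy}\ge m(\frac14-U_y^2)$. Hence $U_y\ge\frac12\tanh(my/2)$ for $y\ge0$. Choose a large constant $L$, and then $m_0\ge2L/\delta$. Convexity of $\Psi$ on $[L/m,2L/m]$ gives

$$\Psi_y(t,2L/m)\ge\tfrac12\tanh(L/2)-C/L\ge\tfrac14.$$

In the same way $\Psi_y(t,-2L/m)\le-\frac14$.

So $M$ rises from at most $\frac14$ to at least $\frac34$ across the window $|y|\le2L/m$. By (13), the density in this window is at least $c\nu(t)$. This gives $\chi\ge c\nu$, and the Cauchy–Schwarz inequality gives the last bound in (21).

For $x>0$ we have $M_x\ge mv\ge mM(1-M)$. Therefore $1-M\le Ce^{-my}$ for $y\ge0$, and $M\le Ce^{-m|y|}$ for $-\theta(t)\le y\le0$. By (20) and symmetry,

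$$\chi(t)\le C\nu(t)\int_0^\infty e^{m|x-\theta(t)|/2}\,M_x\,dx\le C\nu(t).$$

*Step 5: the upper bound.* Since $\gamma(t_*)=\beta$, (14) and (21) give $\nu(t_*)\le CT$.

Given $X_{t_*}=x$, the spin has weights $e^{\beta(\sigma x-\theta(t_*)\sigma^2)}$. For $x=\theta(t_*)+y\ge0$ its entropy is at most $C(1+\beta|y|)e^{-\beta|y|}$. Integrating against (20) gives

$$S\le J(t_*)\le CT\nu(t_*)\le CT^2.$$

We also have $q-t_*=V(t_*)=T\chi(t_*)\le CT^2$.

*Step 6: the lower bound.* It suffices to prove

$$\chi(t_*)\ge cT. \tag{22}$$

Indeed, then $V(t_*)\ge cT^2$. Since $V'\ge-\beta^2\xi''V$ and $q-t_*\le CT^2$, also $V(q)\ge cT^2$. The entropy of a law on $\{0,\pm1\}$ is at least a quarter of its variance, so $S\ge J(q)\ge cT^2$.

Because $\Phi_{xx}\le\beta$, (11) shows that $\chi(t)\ge cT$ wherever $V'(t)=-1$. If $t_*$ is not isolated in the support, then $V'(t_*)=-1$ by (14), and (22) follows.

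Suppose that $t_*$ is isolated, and put $m=\gamma(t_*-)$. If $m<m_0$, then (13) and $|X_{t_*}|\le C+|W_{t_*}|$ give $\nu(t_*)\ge c$. This contradicts Step 5. So $m\ge m_0$, and $\gamma=m$ on $[t_0,t_*)$, where $t_0$ is the preceding support point. At $t_0$, (14), (21) and (11) give

$$1\ge c\,m\,\chi(t_0)\ge c\,m^2V(t_0)=c\,m^2(q-t_0). \tag{23}$$

By (14) and the mean value theorem, $V'(t_1)=-1$ for some $t_1\in(t_0,t_*)$. Hence $\nu(t_1)\ge cT$. By (23), $\tau=A(t_*)-A(t_1)\le C/m^2$. The transition density from $(t_1,x)$ to $(t_*,x')$ is

$$\frac{\varphi_\tau(x'-x)\,e^{m\Phi(t_*,x')}}{\int\varphi_\tau(z-x)\,e^{m\Phi(t_*,z)}\,dz}.$$

Since $\Phi$ is 1-Lipschitz, this is at least $c/\sqrt\tau$ when $|x-x'|\le\sqrt\tau$.

Take $x'=\theta(t_*)=\theta(t_1)+m\tau/2$. Every such $x$ is within $C/m$ of $\theta(t_1)$, so $\rho_{t_1}(x)\ge c\nu(t_1)$ by (13). Therefore $\nu(t_*)\ge c\nu(t_1)\ge cT$, and (21) gives (22). ∎

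## IV. THE INVERSE TRANSITION

We first separate the dilute and dense phases, for arbitrary $\xi$. Let $q_0$ be the solution of $\Sigma(q_0)=1/256$. By (4) and (7), $\mathcal E(q)\le q\Delta_0/4$ for $q\le q_0$.

Let $F_-$ and $F_+$ be the maxima of $f(T,q)-\Delta q$ over $q\le q_0$ and $q\ge q_0$ respectively. Put

$$\Lambda(T,\Delta)=F_+-F_-.$$

This function is non-increasing in $\Delta$, and $\Lambda(0,\Delta_0)=0$.

For $\Delta\ge\Delta_0/2$, a maximiser of $F_-$ satisfies $0\le T\Sigma(q)-q\Delta_0/4$. Since $\Sigma(q)\le q\ln(6/q)$, it obeys

$$q\le q_T:=6e^{-\Delta_0/4T}. \tag{24}$$

Lemma 1 now yields an absolute constant $c_0>0$ such that, for $0<T\le c_0\sqrt{\xi(1)}$,

$$\Lambda>0\ \Rightarrow\ \text{spin glass},\qquad \Lambda<0\text{ and }\Delta\ge\Delta_0/2\ \Rightarrow\ \text{paramagnet}. \tag{25}$$

**Theorem 1.** Suppose that $\Delta_0>\mathcal E(1)$. There are $T_0,c,C>0$ and a function $\Delta_c$ on $[0,T_0]$ with $\Delta_c(0)=\Delta_0$ and

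$$c\,(T'^3-T^3)\le\Delta_c(T')-\Delta_c(T)\le C\,(T'^3-T^3)\qquad(T<T'), \tag{26}$$

such that the following holds for $0<T\le T_0$.

(i) For $\Delta>\Delta_c(T)$ the system is a paramagnet, with density at most $e^{-c/T}$.

(ii) For $\Delta<\Delta_c(T)$ it is a spin glass, with density at least $q_0$.

(iii) At $\Delta=\Delta_c(T)$ there are equilibrium densities of both kinds. The entropy of the dense phase exceeds that of the dilute phase by an amount of order $T^2$.

Thus for $\Delta_0<\Delta<\Delta_c(T_0)$ the paramagnet freezes on heating, with a jump in density, at a temperature of order $(\Delta-\Delta_0)^{1/3}$. It is a paramagnet again at high temperature.

*Proof.* By hypothesis $q=1$ does not maximise $F_+$ at $(0,\Delta_0)$. By continuity, all maximisers of $F_+$ lie in one compact $K\subset(0,1)$ when $(T,\Delta)$ is near $(0,\Delta_0)$. In this neighbourhood the Proposition gives

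$$F_+(T',\Delta)-F_+(T,\Delta)\asymp T'^3-T^3.$$

By (24), the corresponding increment of $F_-$ lies between $0$ and $(T'-T)\Sigma(q_{T'})$, which is negligible in comparison. So the increments of $\Lambda$ in temperature are of order $T'^3-T^3$.

The slopes of $\Lambda$ in $\Delta$ lie between $-1$ and $-q_0/2$, again by (24). For small $T$ it therefore has a unique zero $\Delta_c(T)$, and this zero satisfies (26). Statements (i) and (ii) follow from (24), (25) and the monotonicity of $\Lambda$. Statement (iii) follows from the Proposition, since the dilute entropy is at most $\Sigma(q_T)$. ∎

## V. ZERO SPINS IN THE GROUND STATE

The hypothesis $\Delta_0>\mathcal E(1)$ says that the dense ground state at coexistence must contain zero spins. We produce such states from thermal fluctuations of the Ising model, using the fact that the midpoint of two Ising configurations is a three state configuration. Define

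$$\kappa(\xi)=\liminf_{\epsilon\downarrow0}\frac{\xi(1)-\xi(1-\epsilon)}{\epsilon\ln(1/\epsilon)}\in[0,\infty]. \tag{27}$$

This vanishes whenever $\xi'(1)<\infty$, and also whenever $w_p=o(p^{-2})$.

**Theorem 2.** The hypothesis of Theorem 1 holds unless $f(T,1)=\mathcal E(1)$ for all $T\le\mathcal E(1)/4$. It holds whenever $\kappa(\xi)<\mathcal E(1)^2/8$. In particular it holds for every finite $p\ge2$ and every finite mixture.

*Proof.* We work at $q=1$. Suppose first that all $w_p>0$ and $\sum2^pw_p<\infty$. We prove three inequalities and then remove this assumption.

*An upper bound on the entropy.* We claim that

$$S+\tfrac12\beta^2B(t_*)=J(t_*)\le V(t_*)=1-t_*. \tag{28}$$

This is trivial if $t_*=0$. Otherwise, by (12), $z=\beta X_{t_*}$ has density $r(z)\cosh z$, where $r$ is even and non-increasing on $[0,\infty)$. Given $z$, the spin has variance $\operatorname{sech}^2z$ and entropy $j(z)=\ln(2\cosh z)-z\tanh z$. Integration by parts gives

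$$\int_0^u\big(j(z)-\operatorname{sech}^2z\big)\cosh z\,dz=\sinh u\,\Big[\ln(1+e^{-2u})-\frac{2u}{e^{2u}-1}\Big].$$

This is non-positive, because $e^{-2u}$ lies between the two terms in the bracket. Since $r$ is a mixture of indicators of intervals $[-u,u]$, (28) follows. This step does not need the $w_p$ to be positive.

*The midpoint of two replicas.* We claim that

$$\mathcal E\Big(\frac{1+t_*}2\Big)\ge\mathcal E(1)-2T(1-t_*). \tag{29}$$

We use two consequences of the differentiability of the Parisi formula [16, Sec. 3.7]. First, $\mathbb E\langle R_{12}^p\rangle\to\int t^pd\mu$ whenever $w_p>0$. Here this holds for all $p\ge2$, so the law of $R_{12}$ tends to $\mu$. Second, $H/N$ converges in $L^1(\mathbb E\langle\cdot\rangle)$ to $f-TS$, which is at least $\mathcal E(1)-TS$.

Let $I$ be the indicator of $|R_{12}-t_*|<\eta$, so that $\liminf\mathbb E\langle I\rangle>0$. The configuration $\bar s=(s^1+s^2)/2$ has density $(1+R_{12})/2$. Put $d(x,y)=\xi(x)+\xi(y)-2\xi(\frac{x+y}2)$. Gaussian integration by parts gives

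$$\frac1N\mathbb E\Big\langle I\Big[H(\bar s)-\frac{H(s^1)+H(s^2)}2\Big]\Big\rangle=\beta\,\mathbb E\big\langle I\,[d(R_{13},R_{23})-d(1,R_{12})]\big\rangle.$$

The first term on the right is asymptotically non-negative, because $\mu$ lives on $[0,1]$, where $\xi$ is convex. For the second,

$$d(1,t_*)=\int_{t_*}^1\min(u-t_*,1-u)\,dA(u)\le B(t_*).$$

Bound $H(\bar s)$ by the maximum of $H$ at its density, which concentrates. Letting $N\to\infty$ and then $\eta\to0$, we get

$$\mathcal E\Big(\frac{1+t_*}2\Big)\ge\mathcal E(1)-TS-\beta B(t_*).$$

Together with (28) this proves (29).

*A lower bound on the entropy.* For Ising spins $v=1-M^2$. Itô's formula and (11) give

$$-J'=\tfrac12\xi''\,\mathbb E[\Phi_{xx}^2/v]\le\tfrac12\beta^2\xi''V.$$

As $t_*$ maximises $G$, (15) then yields $S\ge J(t)-\frac12\beta^2B(t)$ for every $t$.

By (11), $|M(t,x)|\le\tanh(\beta|x|)$. The diffusion with drift $\beta\tanh(\beta x)$ has the law of $\pm\beta A(t)+W_t$. By comparison, $|X_t|$ is stochastically dominated by $|\beta A(t)+W_t|$. Hence

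$$J(t)\ge j(1)\,\mathbb P\big(\beta\,|\beta A(t)+W_t|\le1\big).$$

Take $t=1-\epsilon$, and note that $\xi(1)-\xi(t)=\epsilon A(t)+B(t)$. With an absolute constant $c>0$ we obtain

$$S\ge\frac{c\,e^{-z/2}}{\sqrt{1+z}}-\frac{\epsilon z}2,\qquad z=\beta^2\,\frac{\xi(1)-\xi(1-\epsilon)}\epsilon. \tag{30}$$

*General $\xi$.* Approximate $(w_p)$ in $\ell^1$ by sequences of the above kind. By (P), the functions $f$ converge uniformly.

Suppose that $f(T,1)>\mathcal E(1)$ for some $T\le\mathcal E(1)/4$. By continuity we may take $T<\mathcal E(1)/4$. By convexity, the entropies of the approximants at $T$ stay bounded away from zero. By (28), $1-t_*$ then tends along a subsequence to some $u\in(0,1]$. Now (29) gives

$$\mathcal E(1-u/2)\ge\mathcal E(1)-2Tu>(1-u/2)\,\mathcal E(1).$$

Hence $\Delta_0>\mathcal E(1)$.

If $\kappa<\mathcal E(1)^2/8$, choose $T$ with $\sqrt{\kappa/2}<T<\mathcal E(1)/4$. There are a constant $\alpha<1$ and arbitrarily small $\epsilon$ with $z\le2\alpha\ln(1/\epsilon)$. Fix one for which the right side of (30) is positive. The entropies of the approximants at $T$ are then bounded away from zero. By convexity $f(\mathcal E(1)/4,1)>\mathcal E(1)$, and the previous case applies. ∎

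We can now connect with the CREM. Take $\xi=x^p/2$ and replace $H(s)$ by $q^{(\ell-p)/2}H(s)$, with value $0$ at $s=0$. This field has variance $Nq^\ell/2$. At fixed $N$, as $p\to\infty$ and $\ell\downarrow1$, its covariance tends to that of the CREM, apart from the relation between $s$ and $-s$.

**Corollary.** The conclusions of Theorem 1 hold for this model whenever $1<\ell\le p<\infty$. Here $q_0$ may depend on $\ell$, and $O_N$ is the mean covariance per spin of two replicas.

*Proof.* At each density the field is multiplied by a constant. This constant is bounded on compact subsets of $(0,1)$, so the Proposition still holds. It is at least $1$ and equals $1$ at $q=1$, so $\Delta_0>\mathcal E(1)$ still holds by Theorem 2. Lemma 1 and (4) hold with $q^\ell/2$ in place of $\xi(q)$. Since $\ell>1$, we have $\mathcal E(q)=o(q)$, and Lemma 1(a) applies to exponentially small densities. These are the only inputs of Sec. IV. ∎

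## VI. APPROACH TO THE RANDOM ENERGY LIMIT

Multiplying every interaction order by $n$ gives the covariance $\xi_n(x)=\xi(x^n)$. As $n\to\infty$ it tends to zero for $|x|<1$, as in Mottishaw's model.

**Theorem 3.** The models $\xi_n$ have an inverse transition for every $n$ if and only if $\kappa(\xi)=0$. If $\kappa(\xi)>0$ and $n$ is large, then for every $\Delta$, a system which is not a paramagnet at some temperature is a spin glass at all lower positive temperatures.

*Proof.* Since $\kappa(\xi_n)=n\kappa(\xi)$, the case $\kappa=0$ follows from Theorem 2. Suppose $\kappa>0$, and normalise $\xi(1)=1$.

Fix a large constant $L$ and a small constant $\eta$. Choose $\epsilon_0<1/3$ with $L\epsilon_0\ln(1/\epsilon_0)\le\frac12$. For large $n$,

$$\xi_n(x)\le\eta x^4\quad(0\le x\le1-\epsilon_0),\qquad 1-\xi_n(1-\epsilon)\ge L\epsilon\ln\frac1\epsilon\quad(0<\epsilon\le\epsilon_0). \tag{31}$$

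The bound $\xi_n(x)\le x^{2n}$ gives the first inequality, and also the second when $n\epsilon\ge1$. For $n\epsilon<1$, note that $\kappa>0$ implies $1-\xi(1-u)\ge cu\ln(e/u)$ on $(0,1]$. Therefore

$$1-\xi_n(1-\epsilon)\ge\frac c2\,n\epsilon\ln\frac e{n\epsilon}\ge\frac{cn}{2\ln n}\,\epsilon\ln\frac1\epsilon,$$

which completes the proof of (31). From now on all quantities refer to $\xi_n$.

*The full density has exactly the REM free energy.* We use a second moment argument of the kind in [20]. Count the Ising configurations with $H\ge N\sqrt{2\ln2}$. Two configurations with overlap $\pm r$ both qualify with probability at most $\exp[-2N\ln2/(1+\xi_n(r))]$. So the second moment is at most $e^{o(N)}$ times the squared mean, provided that

$$2\ln2\,\frac{\xi_n(r)}{1+\xi_n(r)}\le\ln2-b\Big(\frac{1-r}2\Big)\qquad(0\le r\le1).$$

For $r\le1-\epsilon_0$ this follows from (31), as the right side is at least $r^2/2$. For $r=1-\epsilon>1-\epsilon_0$ it reads $b(\epsilon/2)\le\ln2\,(1-\xi_n)/(1+\xi_n)$, and again follows from (31).

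The Paley–Zygmund inequality and concentration give $\mathcal E(1)=\sqrt{2\ln2}=a(T_c,1)$, where $T_c=1/\sqrt{2\ln2}$. Hence $f(T,1)=\mathcal E(1)$ for $T\le T_c$. By (2) at fixed density, $\beta(a-f)$ is non-decreasing in $\beta$. So $f(T,1)=a(T,1)$ for $T\ge T_c$.

*Every other equilibrium density has $f=a$.* Let $0<q<1$. By Lemma 1(a) we may assume $T^2\le2\xi_n(q)/q$. We show that then $f(T,q)<qf(T,1)$. As $f(T,0)=0$, such a $q$ is not an equilibrium density for any $\Delta$.

If $q\le1-\epsilon_0$, then $T\le\sqrt{2\eta}\,q$. By (4), $f(T,q)\le4\sqrt\eta\,q<q\,\mathcal E(1)$.

If $q=1-\epsilon>1-\epsilon_0$, put $T'=\max(T,T_c)\le\sqrt2$. Then $f(T,1)=a(T',1)\le2$. For large $L$, (31) gives

$$f(T,q)\le a(T',q)\le f(T,1)+\sqrt2\,b(\epsilon)-\frac{L\epsilon\ln(1/\epsilon)}{2\sqrt2}<(1-\epsilon)f(T,1).$$

*Conclusion.* Suppose the system is not a paramagnet at $T_2$. By Lemma 1(b), $q=1$ is an equilibrium density and $T_2<T_c$. Since $F$ is non-decreasing in $T$, it equals $\mathcal E(1)-\Delta$ on $[0,T_2]$.

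Let $q$ be an equilibrium density at $T_1\in(0,T_2)$. Then $f(\cdot,q)$ is constant on $[T_1,T_2]$, and $q$ is an equilibrium density throughout this interval. This rules out $0<q<1$, because $a(\cdot,q)$ is not constant on any interval. The lower bound in (4) rules out $q=0$. So $q=1$, and (2) and (5) give $\liminf O_N\ge1-T_1/T_c>0$. ∎

## VII. REPEATED RE-ENTRANCE

The two behaviours found above can alternate in one model. We add interactions of rapidly increasing order, one at a time. A similar induction is used in [21] to construct many steps of replica symmetry breaking.

**Theorem 4.** There are an even $\xi$ and temperatures $T_1>T_1'>T_2>T_2'>\cdots\to0$ such that, at $\Delta=\Delta_0$, the system is a spin glass at every $T_k$ and a paramagnet at every $T_k'$. Between consecutive temperatures of this sequence there is a first order transition, in the sense that a dense and a dilute phase coexist.

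*Proof.* We work with even $\xi$ satisfying $1\le\xi(1)\le2$. Write

$$\Lambda_\xi(T)=\Lambda(T,\Delta_0(\xi)),\qquad g(\xi)=\Delta_0(\xi)-\mathcal E_\xi(1).$$

By (25) and continuity in $T$, it suffices to make the sign of $\Lambda_\xi$ alternate as $T\to0$. The maximum in (6) is attained at $q\ge q_0$. So, by (P), adding interactions of total weight $w$ changes $\Lambda_\xi(T)$ by at most $C\sqrt w$.

*One perturbation.* Let $\xi$ be a polynomial, let $\eta\in(0,1)$, and let $p\ge\deg\xi$ be even. Put $\hat\xi=\xi+wx^p$. We have $x^p\le\xi(x)/\xi(1)$ on $[-1,1]$, with equality at $1$. Slepian's inequality therefore gives

$$\mathcal E_{\hat\xi}(1)\ge\mathcal E_\xi(1)\sqrt{1+w/\xi(1)}.$$

So we can choose $w=w(p)$ with $\mathcal E_{\hat\xi}(1)=\Delta_0(\xi)+\eta$. By (P), (7) and the last inequality,

$$c\eta^2\le w\le C_1(g(\xi)+\eta), \tag{32}$$

with absolute constants.

Now let $p\to\infty$ with $\eta$ fixed. For any $\delta>0$, the new term has vanishing effect at densities $q\le1-\delta$. At higher densities, (5) gives $\mathcal E_{\hat\xi}(q)/q\le\mathcal E_{\hat\xi}(1)/(1-\delta)$. Hence

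$$\Delta_0(\hat\xi)\to\Delta_0(\xi)+\eta,\qquad g(\hat\xi)\to0. \tag{33}$$

At fixed $\Delta$, the new term can only increase $F_+$, and it changes $F_-$ by $o(1)$. Thus for every $T$,

$$\liminf_p\Lambda_{\hat\xi}(T)\ge\Lambda_\xi(T)-\eta. \tag{34}$$

We claim that, on the other hand, every sufficiently small $T'>0$ satisfies

$$\limsup_p\Lambda_{\hat\xi}(T')<0. \tag{35}$$

Apply (28) to $\hat\xi$ at $T'$. It gives

$$w\big[1-t_*^p-p(1-t_*)t_*^{p-1}\big]\le B(t_*)\le2T'^2.$$

If $2T'^2<c\eta^2$, then (32) forces $t_*\to1$. By (28) again $S(T',1)\to0$, so $f_{\hat\xi}(T',1)-\mathcal E_{\hat\xi}(1)\to0$.

By (5), densities $q\ge1-\delta$ then contribute at most $T'b(\delta)+C\delta+o(1)$ to $F_+(T',\Delta_0(\hat\xi))$. Densities in $[q_0,1-\delta]$ contribute at most $T'\ln3-\eta q_0+o(1)$, which is negative for small $T'$. As $\delta$ is arbitrary, $\limsup_pF_+\le0$. By (4) and (7), $F_-$ is bounded below by a positive constant independent of $p$. This proves (35).

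*The induction.* We construct polynomials $\xi^{(k)}$ and numbers $\delta_k$ with $C_1g(\xi^{(k)})<\delta_k$. Start with $\delta_1=\frac12$ and $\xi^{(1)}=x^p$ for a large even $p$. This is possible since $g(x^p)\to0$, by the argument for (33).

Given $\xi=\xi^{(k)}$, make the following choices in order.

1. By Theorem 2 and the proof of Theorem 1, pick $T_k$ with $\Lambda_\xi(T_k)>0$. Take it below $c_0$, below $1/k$, and below all earlier temperatures.
2. Pick $\eta<\min(1,\Lambda_\xi(T_k))$ with $C_1(g(\xi)+\eta)<\delta_k$.
3. Pick $T_k'<T_k$ satisfying (35).
4. Pick $\delta_{k+1}\le\delta_k/2$ so small that, for all large $p$, the inequalities $\Lambda_{\hat\xi}(T_k)>0>\Lambda_{\hat\xi}(T_k')$ survive any further addition of total weight at most $2\delta_{k+1}$. This is possible by (34) and (35).
5. By (33), pick such a $p$ with $C_1g(\hat\xi)<\delta_{k+1}$, and set $\xi^{(k+1)}=\hat\xi$.

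By (32), stage $k$ adds weight less than $\delta_k$. All later stages together add at most $2\delta_{k+1}$. The limit $\xi$ therefore satisfies $\xi(1)\le2$, and $\Lambda_\xi(T_k)>0>\Lambda_\xi(T_k')$ for every $k$. ∎

## VIII. DISCUSSION

Within the family (1), a true inverse transition is guaranteed as soon as the Ising glass keeps some entropy at low temperature. Every finite $p$ meets this condition, so the absence of re-entrance in the solvable models [6,8] belongs to the random energy limit.

The role of degeneracy [4,5] can also be read off. Giving each non-zero state a multiplicity $r$ replaces $\Delta$ by $\Delta-T\ln r$, and the line of Theorem 1 becomes $\Delta_c(T)+T\ln r$. Near $T=0$ it is re-entrant exactly when $r\ge1$. The plain spin-1 model is the borderline case, which is decided by the $T^2$ entropy of the glass.

Several questions remain. For an individual $\xi$ with $\kappa\ge\mathcal E(1)^2/8$ we have no necessary and sufficient condition. Theorem 4 shows that such models can be complicated. We have not estimated how fast the re-entrant window closes with $p$, nor described the upper transition. It would also be natural to extend the results to a non-zero magnetic field.
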